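# Projected Subgradient Dynamics for Convex–Concave Games Can Have No Trajectories

Claude

*Autonomous unpublished manuscript*

***Abstract*—Set constraints are often handled in continuous time by the inclusion $\dot w\in P_\Omega(w-\mathcal A(w))-w$. For nonsmooth problems its right-hand side need not be convex, and doubt about the existence of trajectories has been a main reason for using exact penalties instead. We show that trajectories can indeed fail to exist. We construct a finite, strongly convex–strongly concave payoff whose projected saddle dynamics on $[0,1]^{30}\times[0,1]^4$ have no Carathéodory solution, even locally, from some interior state. They also have no solution defined for all time from any state outside a slab of prescribed small volume. The same construction gives a doubly nonlinear inclusion in $\mathbb R^{10}$, with a bounded maximal monotone operator, that has no solution. In the positive direction, we prove local existence on every closed convex set for upper semicontinuous, compact convex valued operators that are locally arbitrarily close to subdifferentials of regular functions. This covers projected distributed convex optimization and all finite convex–concave payoffs that are differentiable in one player.**

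***Index Terms*—Carathéodory solution, exact penalty method, maximal monotone operator, nonconvex differential inclusion, projected saddle dynamics.**

## I. Introduction

Many continuous-time algorithms for constrained optimization, games, and variational inequalities have the form

$$\dot w\in P_\Omega\big(w-\mathcal A(w)\big)-w,\qquad w(0)\in\Omega, \tag{1}$$

where $P_\Omega$ is the projection onto a closed convex set. For Lipschitz $\mathcal A$ this is a classical differential equation [2], [3]. Nonsmooth versions, in which $\mathcal A$ is made of subgradients, are used in projection neural networks and multiagent systems [4], [5].

A projection does not preserve convexity, so the standard existence theorem for differential inclusions [6], [7] does not apply to (1). Zhou, Zeng, and Hong [1, Remark 3.1] pointed out that the existence of trajectories is therefore unclear, and they designed an adaptive exact penalty algorithm that avoids the projection. Their observation leaves a basic question. Is the difficulty only a limitation of the available theorems, or can a monotone problem produce an algorithm with no trajectory?

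The related theory does not answer this question. Projecting the velocity onto a tangent cone gives a different system, whose existence theory is well developed [11]–[14]. Bressan, Cellina, and Colombo [8] treated nonconvex right-hand sides contained in the subdifferential of a convex function. Closest to (1) are the doubly nonlinear inclusions of Colli and Visintin [9], in which one monotone operator acts on the velocity and another on the state; see [10] for recent work. Their argument for a set-valued operator on the state uses the chain rule for a potential, and the operator of a game generally has no potential.

This paper shows that the difficulty is real and identifies a large class in which it does not occur.

1) For a strongly convex–strongly concave game on the cubes $[0,1]^{30}$ and $[0,1]^4$, trajectories of (1) can fail to start. They can also fail to exist for all time from all initial states outside a thin slab (Theorem 4.1). To our knowledge, no example of nonexistence was known for an everywhere defined maximal monotone operator.

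2) In the theory of doubly nonlinear inclusions, the potential assumption cannot be weakened to maximal monotonicity, even in finite dimension (Theorem 4.2).

3) Trajectories exist when the operator is locally almost a subdifferential, in the sense of Definition 3.1 (Theorem 4.3). In particular, the optimization algorithm written in [1, Remark 3.1] always has global solutions. This part adapts the method of [9].

Section II collects preliminaries, and Section III states the problem. Section IV contains the results, and Section V concludes. The central lemma is proved in the Appendix.

*Notations:* The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The closed ball with center $x$ and radius $r$ is $B(x;r)$, and $d(x,\Omega)$ is the distance to $\Omega$. We write $\partial f$ for the Clarke subdifferential. For a convex–concave function $H(x,y)$, the sets $\partial_xH$ and $\partial_yH$ are its subdifferential in $x$ and its superdifferential in $y$. A *solution* is always a Carathéodory solution, that is, a locally absolutely continuous function that satisfies the inclusion almost everywhere (a.e.).

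## II. Preliminaries

For a nonempty closed convex set $\Omega$, the point $q=P_\Omega(p)$ is characterized by $q\in\Omega$ and

$$(p-q)^{\mathrm T}(q'-q)\le0\quad\text{for all }q'\in\Omega. \tag{2}$$

Consequently,

$$\|P_\Omega(p)-P_\Omega(p')\|^2\le(p-p')^{\mathrm T}\big(P_\Omega(p)-P_\Omega(p')\big). \tag{3}$$

Solutions of (1) stay in $\Omega$. Indeed, $w(t)=e^{-t}w(0)+\int_0^te^{s-t}q(s)\,ds$ with $q=w+\dot w\in\Omega$.

A locally Lipschitz function is *regular* if its one-sided directional derivatives exist and equal its Clarke directional derivatives. Finite convex functions are regular.

*Lemma 2.1 (see [16], [17]):* Let $f$ be locally Lipschitz and regular. Then $\partial f=\{\nabla f\}$ a.e. If $w(\cdot)$ is absolutely continuous, then for a.e. $t$ we have $\frac d{dt}f(w(t))=g^{\mathrm T}\dot w(t)$ for all $g\in\partial f(w(t))$.

The next two lemmas will turn a time-dependent payoff into an autonomous one.

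*Lemma 2.2:* Let $J$ be a compact interval, $D\subset\mathbb R^d$ a compact convex set, $a_1,a_2,a_3$ nonnegative $C^2$ functions, and $M>0$. For all sufficiently large $\Lambda$, the function

$$\sum_{i=1}^3a_i(\sigma)\phi_i(\eta)+\tfrac14\|\eta\|^2+\Lambda\sigma^2$$

is convex on $J\times D$ for every choice of convex $M$-Lipschitz functions $\phi_i$ on $\mathbb R^d$ with $|\phi_i(0)|\le M$.

*Proof:* On $D$, each $\phi_i$ is the supremum of its supporting affine functions, whose slopes and values on $D$ are uniformly bounded. Since $a_i\ge0$, it suffices to treat such affine functions. The Hessian then has $\eta\eta$-block $\frac12I$, a bounded mixed block, and $\sigma\sigma$-entry equal to $2\Lambda$ plus a bounded term. It is positive semidefinite for large $\Lambda$. ■

*Lemma 2.3:* A Lipschitz convex–concave function $H$ on a product $X'\times Y'$ of compact convex sets has a Lipschitz convex–concave extension to the whole space.

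*Proof:* We apply the usual Lipschitz extension formula twice. With $M$ a Lipschitz constant, put

$$H_1(x',y)=\max_{y'\in Y'}\{H(x',y')-M\|y-y'\|\},\qquad H_2(x,y)=\min_{x'\in X'}\{H_1(x',y)+M\|x-x'\|\}.$$

The function $H_1$ is convex in $x'$ as a maximum of convex functions. It is concave in $y$ as a partial maximum of a jointly concave function. It is $M$-Lipschitz in each variable and extends $H$. The symmetric argument applies to $H_2$. ■

## III. Problem Formulation

### A. Projected Dynamics

We study (1) under the following condition.

*Assumption 3.1:* The set $\Omega\subset\mathbb R^n$ is nonempty, closed, and convex. The map $\mathcal A$ is upper semicontinuous on $\mathbb R^n$ and has nonempty compact convex values.

For a finite convex–concave payoff $H$, the operator $\mathcal A_H=\partial_xH\times(-\partial_yH)$ satisfies this assumption and is maximal monotone [15, Secs. 35 and 37]. With $\Omega=X\times Y$, inclusion (1) becomes the *projected saddle dynamics*

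$$\dot x\in P_X\big(x-\partial_xH(x,y)\big)-x,\qquad\dot y\in P_Y\big(y+\partial_yH(x,y)\big)-y. \tag{4}$$

Another instance is the distributed algorithm of [1, Remark 3.1], together with the multiplier update of [1]:

$$\begin{aligned}\dot x_i&\in P_{\Omega_i}\Big(x_i-\partial f_i(x_i)-\sum_ja_{ij}(\lambda_i-\lambda_j)-\mu\sum_ja_{ij}(x_i-x_j)\Big)-x_i,\\ \dot\lambda_i&=\sum_ja_{ij}(x_i-x_j).\end{aligned} \tag{5}$$

Here the costs $f_i$ are finite and convex, the sets $\Omega_i$ are closed and convex, the $a_{ij}$ are graph weights, and $\mu$ is a gain. We also consider the doubly nonlinear inclusion

$$0\in\partial\Psi(\dot w)+\mathcal A(w), \tag{6}$$

where $\Psi$ is convex.

### B. Almost Potential Operators

The positive result uses the following property.

*Definition 3.1:* The map $\mathcal A$ is *almost potential* at $w_0$ if, for every $\delta>0$, there are an open neighborhood $\mathcal U$ of $w_0$ and a regular locally Lipschitz function $f$ on $\mathcal U$ such that $\mathcal A(w)\subset\partial f(w)+B(0;\delta)$ for all $w\in\mathcal U$.

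## IV. Main Results

The counterexample has a scalar variable $z$ that is pushed upward by pulses accumulating at time zero. Fast motion of other variables blocks the push. If $z>0$ when a pulse begins, the payoff creates such motion, however small $z$ is. If $z$ stays at zero, there is no such motion. Thus every pulse leaves $z$ positive, and yet no pulse can increase $z$, because an earlier pulse has already made it positive.

We first build the blocking mechanism. For $\xi=(z,u)\in\mathbb R\times\mathbb R^4$, let

$$\psi(\xi)=\tfrac12z^2+\tfrac12\|u\|^2+\tfrac12\sum_{i=1}^4(|z|+|u_i|)^2,\qquad Q(p)=\operatorname*{argmin}_\xi\{\psi(\xi)-p^{\mathrm T}\xi\}.$$

Define the polytope

$$C=\{(z,u,s)\in\mathbb R^9:\ |z|+|u_i|\le s_i\le1,\ i=1,\dots,4\}.$$

*Lemma 4.1:* Let $p=(p_z,p_u)$ and $Q(p)=(q_z,q_u)$.

i) $\|Q(p)\|\le\|p\|$. If $\|p\|\le1$, the first five coordinates of $P_C(p,0)$ are $Q(p)$.

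ii) $q_z=0$ if and only if $|p_z|\le\frac12\|p_u\|_1$. In that case $q_u=p_u/2$.

iii) $p_zq_z\ge0$. If $p_u=0$, then $Q(p)=(p_z/5,0)$.

*Proof:* Dropping the constraints $s_i\le1$ turns $C$ into a convex cone. In the projection of $(p,0)$ onto this cone, minimization over $s$ gives $s_i=|z|+|u_i|$, and the remaining problem is the one that defines $Q(p)$. This projection has norm at most $\|p\|$, so it belongs to $C$ when $\|p\|\le1$. This proves i).

The convex function minimized by $Q(p)$ equals

$$\tfrac52z^2+\|u\|^2+|z|\,\|u\|_1-p_zz-p_u^{\mathrm T}u. \tag{7}$$

On $\{z=0\}$ its minimizer is $(0,p_u/2)$. Its derivative there in the direction $(z',u')$ is $\frac12|z'|\,\|p_u\|_1-p_zz'$, which gives ii). If $p_zq_z<0$, changing the sign of $q_z$ would decrease (7). The last assertion is immediate from (7). ■

Next we build the payoff. Split $u=(u^0,u^1)$ and $v=(v^0,v^1)$ into blocks in $\mathbb R^2$. Put $a_*=(\frac1{2\sqrt2},0)$ and $b_*=(0,\frac12)$. For integers $j\ge6$, define

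$$z_j=2^{-j},\qquad r_j=z_j^2/32,\qquad I_j=(\tfrac34z_j,\,2z_j),\qquad\ell_j(z)=2z_jz-z_j^2.$$

For $e\in\{0,1\}$ and $a\in\mathbb R^2$, let

$$\begin{aligned}G_j(z,u^e,a)&=\|u^e-r_j(a+a_*)\|-r_ja^{\mathrm T}b_*+\ell_j(z),\\K_e(z,u^e,v^e)&=\min_{\|a\|\le1}\Big\{a^{\mathrm T}v^e+\sup_{j\ge6,\ j\equiv e\ (\mathrm{mod}\ 2)}G_j(z,u^e,a)\Big\},\\K(\xi,v)&=K_0(z,u^0,v^0)+K_1(z,u^1,v^1)-z/8.\end{aligned}$$

The minimization over $a$ is the standard passage from a convex function to a saddle function by partial conjugation [15, Sec. 33].

*Lemma 4.2:*

i) $K$ is Lipschitz, convex in $\xi$, and concave in $v$. All elements of $\partial_\xi K$ and $\partial_vK$ have norm at most $2$. The $z$-component of every element of $\partial_\xi K$ lies in $[-\frac18,-\frac1{16}]$.

ii) $K_e(0,u^e,v^e)=\|u^e\|-\|v^e\|$.

iii) Let $j\equiv e\pmod2$ and $z\in I_j$, and put

$$U=u^e/r_j-a_*,\qquad V=v^e/r_j-b_*. \tag{8}$$

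If $\|U\|\le1$ and $\|V\|\le1$, then $K_e=\ell_j(z)+r_jU^{\mathrm T}V$.

*Proof:* For $\|a\|\le1$,

$$\big|G_j(z,u^e,a)-\|u^e\|-\ell_j(z)\big|\le2r_j=z_j^2/16. \tag{9}$$

i) By (9), the supremum is finite. Each $G_j$ is jointly convex in $(z,u^e,a)$, so $K_e$ is convex in $(z,u^e)$. It is concave in $v^e$ as a minimum of affine functions. It is $1$-Lipschitz in $u^e$ and in $v^e$. In $z$ it is nondecreasing and $\frac1{32}$-Lipschitz, since every $\ell_j$ is. The bounds follow.

ii) At $z=0$, inequality (9) gives $G_j\le\|u^e\|$, and $G_j\to\|u^e\|$ as $j\to\infty$. Thus the supremum is $\|u^e\|$, and minimization over $a$ gives the claim.

iii) We have $\ell_j(z)-\ell_i(z)=(z-z_i)^2-(z-z_j)^2$. For $i\le j-2$, this is at least $z_i^2/4-z_i^2/16=3z_i^2/16$. For $i\ge j+2$, it equals $(z_j-z_i)(2z-z_i-z_j)\ge3z_j^2/16$. In both cases it exceeds $(z_i^2+z_j^2)/16$, so by (9) the supremum is $G_j$. Hence

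$$K_e=\ell_j(z)+r_j\min_{\|a\|\le1}\{a^{\mathrm T}V+\|U-a\|\}.$$

Since $\|V\|\le1$, the expression in braces is at least $U^{\mathrm T}V$, with equality at $a=U$. ■

Part iii) describes an oscillator whose frequency is proportional to $1/r_j$. We use two blocks so that the overlapping intervals $I_j$ provide an oscillator for every small $z>0$.

We now fix the schedule of pulses. Take a $C^2$ function $\chi:\mathbb R\to[0,\frac12]$, supported in $[\frac12,1]$, with $m=\int\chi>0$. Put $t_1=2^{-6}$ and $t_{k+1}=mt_k^4/4$. For $t\ge0$, let

$$\alpha(t)=\sum_{k\ge1}t_k^3\chi(t/t_k),\qquad\beta(t)=\sum_{k\ge1}t_k^3\chi(2t/t_k),\qquad\gamma(t)=0.$$

For $t<0$, let $\alpha=0$. Let $\gamma$ and $\beta$ there be $C^2$ functions with values in $[0,\frac12]$, supported in $(-30,-15)$ and $(-15,0)$ respectively, each with integral $6$.

The second derivatives of the $k$th terms are $O(t_k)$. Hence $\alpha,\beta,\gamma$ are $C^2$ on $\mathbb R$. They have compact support, and at most one of them is nonzero at any time. Set

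$$\Theta_t(\xi,v)=\alpha(t)K(\xi,v)+\beta(t)(\|u\|-\|v\|)+\gamma(t)|z|.$$

All elements of $\partial_\xi\Theta_t$ and $\partial_v\Theta_t$ have norm at most $1$. For $\kappa\in\{0,1\}$, consider

$$\dot\xi\in Q\big(-\partial_\xi\Theta_t(\xi,v)\big)-\kappa\xi,\qquad\dot v\in\partial_v\Theta_t(\xi,v)-v. \tag{10}$$

*Lemma 4.3:* For either value of $\kappa$, the following hold.

i) Every solution of (10) on $[-30,0]$ that starts with $|z|\le1$, $\|u\|\le2$, and $\|v\|\le6$ satisfies $\xi(0)=0$ and $v(0)=0$.

ii) For no $\delta>0$ does (10) have a solution on $[0,\delta]$ with $\xi(0)=0$ and $v(0)=0$.

The proof is in the Appendix. We can now prove the main theorem.

*Theorem 4.1:* Let $X=[0,1]^{30}$, $Y=[0,1]^4$, and $\varepsilon\in(0,1)$. There are a strongly convex–strongly concave function $H:\mathbb R^{30}\times\mathbb R^4\to\mathbb R$ and a time $T<\infty$ with the following properties.

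i) Inclusion (4) has no solution on $[0,T]$ from any state in $X\times Y$ whose first coordinate satisfies $x_1\le1-\varepsilon$.

ii) From some state in the interior of $X\times Y$, inclusion (4) has no solution on any interval $[0,\delta]$ with $\delta>0$.

*Proof:* It suffices to use cubes of side $6$. Translating them, dividing the variables by $6$, and dividing $H$ by $36$ preserves the form of (4).

*Step 1: The polytope as a section of a cube.* Write $C=\{\zeta:F\zeta\le b\}$ using its $20$ inequalities $\pm z\pm u_i-s_i\le0$ and $s_i\le1$. Multiply them by a small positive constant, so that $F^{\mathrm T}F\preceq I$ and $b\in[0,1]^{20}$. Define

$$E=\begin{bmatrix}F\\(I-F^{\mathrm T}F)^{1/2}\end{bmatrix},\qquad S=E\,\mathbb R^9,\qquad D=\prod_{i=1}^{20}[b_i-6,b_i]\times[-3,3]^9.$$

Then $E^{\mathrm T}E=I$. Since $\|\zeta\|\le3$ on $C$, we have $D\cap S=EC$.

Let $\bar\zeta\in C$ have $z=0$, $u=0$, and $s_i=\frac12$ for all $i$. Then $\bar\eta=E\bar\zeta$ is interior to $D$. Choose $\rho,N>0$ with $B(\bar\eta;\rho)\subset D\subset B(0;N)$, and put

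$$c=4N(1+N)/\rho,\qquad T_*=30+2N/\rho+\ln(1/\varepsilon).$$

*Step 2: The payoff.* Take $x=(\sigma,\eta)\in X=[0,6]\times D$ and $y=v\in Y=[-3,3]^4$. Let $\xi(\eta)$ be the first five coordinates of $E^{\mathrm T}\eta$, and let $\tau(\sigma)=-\ln(1-\sigma/6)-T_*$ for $\sigma<6$. Define

$$H=\Theta_{\tau(\sigma)}(\xi(\eta),v)+c\,d(\eta,S)+\tfrac12\|\eta\|^2-\tfrac12\|v\|^2+\Lambda(\sigma-7)^2. \tag{11}$$

The first term is set to zero for $\sigma\ge6$. Its three coefficients vanish near $\sigma=6$, so they are $C^2$ functions of $\sigma$.

Fix compact cubes $X'$ and $Y'$ that contain $X$ and $Y$ in their interiors. By Lemma 2.2, the function $H-\frac14\|x\|^2+\frac14\|y\|^2$ is convex–concave on $X'\times Y'$ for large $\Lambda$. Extend it by Lemma 2.3 and add back $\frac14\|x\|^2-\frac14\|y\|^2$. The result is finite and strongly convex–strongly concave, and it agrees with (11) near $X\times Y$.

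*Step 3: The variable $\sigma$ is a clock.* We choose $\Lambda$ so large that also $\sigma-\partial H/\partial\sigma\ge6$ on $X\times Y$. Every solution of (4) then satisfies $\dot\sigma=6-\sigma$. Thus $\frac d{dt}\tau(\sigma)=1$ whenever $\sigma(0)<6$. The other equations read

$$\dot\eta=q-\eta,\qquad q=P_D\big(E(p,0)-c\nu\big),\qquad\dot v\in\partial_v\Theta_\tau-v, \tag{12}$$

for some $p\in-\partial_\xi\Theta_\tau$ and $\nu\in\partial d(\eta,S)\subset S^\perp$. The projection onto $Y$ is inactive because $B(0;1)\subset Y$.

*Step 4: Solutions reach $S$.* We use the distance as an exact penalty, as in [1]. If $\eta\notin S$, then $\|\nu\|=1$ and $\nu^{\mathrm T}\eta=d(\eta,S)$. Applying (2) with $q'=\bar\eta-\rho\nu\in D$ gives

$$c(\nu^{\mathrm T}q+\rho)\le\big(E(p,0)-q\big)^{\mathrm T}(q-q')\le2N(1+N).$$

Hence $\nu^{\mathrm T}q\le-\rho/2$, and $\frac d{dt}d(\eta,S)\le-\rho/2$ a.e. while $\eta\notin S$. So $\eta$ enters $S$ within time $2N/\rho$ and never leaves it.

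From then on, $q=\eta+\dot\eta\in S$ a.e. Since $\nu\in S^\perp$, inequality (2) shows that

$$q=P_{D\cap S}\big(E(p,0)\big)=EP_C(p,0).$$

By Lemma 4.1 i), the pair $(\xi(\eta),v)$ then solves (10) with $\kappa=1$ in the time variable $\tau$.

*Step 5: Conclusion.* If $\sigma(0)\le6(1-\varepsilon)$, then $-T_*\le\tau(\sigma(0))\le-30-2N/\rho$. A solution on $[0,T_*+1]$ would therefore have $\eta\in D\cap S$ for $-30\le\tau\le1$. Since $E^{\mathrm T}\eta\in C$ and $v\in Y$, Lemma 4.3 i) gives $\xi=0$ and $v=0$ at $\tau=0$. This contradicts Lemma 4.3 ii), and proves i) with $T=T_*+1$.

For ii), start from the interior state $\sigma=6(1-e^{-T_*})$, $\eta=\bar\eta$, $v=0$. There $\tau=0$, $\eta\in S$, and $\xi=0$, so Step 4 and Lemma 4.3 ii) apply directly. ■

*Remark 4.1:* Adding decoupled quadratic terms extends Theorem 4.1 to cubes of all larger dimensions. If the subgradients in (4) are multiplied by a prescribed positive gain, dividing $H$ by that gain gives a counterexample for the modified dynamics.

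The case $\kappa=0$ of Lemma 4.3 gives the result for (6).

*Theorem 4.2:* There are a finite, strongly convex, piecewise quadratic function $\Psi$ on $\mathbb R^{10}$ and a bounded, everywhere defined maximal monotone operator $\mathcal A$ such that (6), with $w(0)=0$, has no solution on any interval $[0,\delta]$ with $\delta>0$.

*Proof:* Let $w=(\xi,\sigma,v)$, and give the clock to the maximizing player. By Lemma 2.2, for large $\Lambda$ the function

$$H=\Theta_\sigma(\xi,v)-\tfrac12\|v\|^2-\Lambda\sigma^2$$

is convex in $\xi$ and concave in $(\sigma,v)$ on $[-1,1]^{10}$. Extend it by Lemma 2.3 to an $M$-Lipschitz function, and take $\mathcal A=\mathcal A_H$. Put

$$\Psi(\dot w)=\psi(\dot\xi)+\tfrac12\|\dot v\|^2+\tf12\dot\sigma^2+(M+1)|\dot\sigma-1|,$$

where the coefficient of $\dot\sigma^2$ is $\frac12$. The $\dot\sigma$-part of $\Psi$ is strictly convex, and its subdifferential at $1$ contains $[-M,M]$. Thus (6) forces $\dot\sigma=1$. For small $t$, the remaining equations are (10) with $\kappa=0$, which contradicts Lemma 4.3 ii). ■

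We turn to existence. The proof combines the chain rule with monotonicity, following [9].

*Theorem 4.3:* Under Assumption 3.1, suppose that $\mathcal A$ is almost potential at every point of a neighborhood of $w_0\in\Omega$. Then (1) has a solution from $w_0$ on some interval $[0,T]$ with $T>0$. If $\mathcal A$ is almost potential everywhere and $\Omega$ is compact, every solution extends to $[0,\infty)$.

*Proof:* The least-norm element of $\mathcal A(w)$ defines a locally bounded measurable selection $a(w)$. Let $a_k$ be its mollification at scale $1/k$, and solve

$$\dot w_k=P_\Omega(w_k-g_k)-w_k,\qquad g_k=a_k(w_k),\qquad w_k(0)=w_0.$$

For small $T$, these solutions exist on $[0,T]$, stay in a small closed ball about $w_0$, and are $M$-Lipschitz with $M$ independent of $k$. Along a subsequence, $w_k\to w$ uniformly, while $\dot w_k\rightharpoonup\dot w$ and $g_k\rightharpoonup g$ weakly in $L^2$. Upper semicontinuity and convexity give $d(g_k(t),\mathcal A(w(t)))\to0$ for each $t$. By Mazur's lemma, $g(t)\in\mathcal A(w(t))$ a.e.

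We claim that

$$\int_0^Tg_k^{\mathrm T}\dot w_k\,dt\to\int_0^Tg^{\mathrm T}\dot w\,dt. \tag{13}$$

Fix $\delta>0$. Partition $[0,T]$ into finitely many intervals $[t',t'']$, on each of which $w$ stays in a set $\mathcal U$ from Definition 3.1. Let $f$ be the corresponding function and $f_k$ its mollification. By Lemma 2.1, $\|a-\nabla f\|\le\delta$ a.e. on $\mathcal U$. Thus $\|g_k-\nabla f_k(w_k)\|\le\delta$ on $[t',t'']$ for large $k$, and

$$\Big|\int_{t'}^{t''}g_k^{\mathrm T}\dot w_k\,dt-f_k(w_k(t''))+f_k(w_k(t'))\Big|\le\delta M(t''-t').$$

By the chain rule in Lemma 2.1, the same bound holds for $(g,w,f)$. The endpoint values converge. Summing over the partition, the two sides of (13) differ in the limit by at most $2\delta MT$. Since $\delta$ is arbitrary, (13) follows.

Put $p_k=w_k-g_k$, $p=w-g$, and $q_k=w_k+\dot w_k=P_\Omega(p_k)$. By (3), (13), and the convergences above,

$$\int_0^T\|q_k-P_\Omega(p)\|^2dt\le\int_0^T(p_k-p)^{\mathrm T}\big(q_k-P_\Omega(p)\big)\,dt\to0.$$

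Hence $w+\dot w=P_\Omega(w-g)$ a.e., and $w$ solves (1).

Finally, a bounded solution on a bounded interval is Lipschitz, so it has a limit in $\Omega$ at the right endpoint. If $\mathcal A$ is almost potential everywhere, the solution can be restarted there. This proves the last assertion. ■

*Corollary 4.1:*

i) The operator $h(w)+\sum_{i=1}^ka_i(w)\partial f_i(w)$ is almost potential everywhere if $h$ and the $a_i\ge0$ are continuous and the $f_i$ are finite and convex.

ii) The operator $\mathcal A_H$ is almost potential everywhere if $H$ is finite, convex–concave, and differentiable in the variable of at least one player.

iii) Algorithm (5) has a solution on $[0,\infty)$ from every initial state with $x_i(0)\in\Omega_i$ for all $i$.

*Proof:* i) At $w_0$, take $f(w)=h(w_0)^{\mathrm T}w+\sum_ia_i(w_0)f_i(w)$.

ii) By symmetry, let $H$ be differentiable in $y$. Upper semicontinuity of $\mathcal A_H$ makes $\nabla_yH$ continuous. Therefore the directional derivative of $H$ at $(x,y)$ along $(\hat x,\hat y)$ is $H'_x(x,y;\hat x)+\nabla_yH(x,y)^{\mathrm T}\hat y$. For fixed $s>0$, convexity in $x$ gives, as $(x',y')\to(x,y)$ and $t\downarrow0$,

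$$\frac{H(x'+t\hat x,y'+t\hat y)-H(x',y')}t\le\frac{H(x'+s\hat x,y')-H(x',y')}s+\nabla_yH(x,y)^{\mathrm T}\hat y+o(1).$$

Taking the upper limit and then letting $s\downarrow0$ shows that $H$ is regular, with $\partial H=\partial_xH\times\{\nabla_yH\}$. Thus $\mathcal A_H=\partial H+(0,-2\nabla_yH)$, and the continuous term can be frozen as in i).

iii) With $w=(x,\lambda)$ and $\lambda$ unconstrained, (5) is (1) with $\mathcal A=\partial f+h$, where $f$ is convex and $h$ is linear. By i) and the restarting argument, it suffices to bound solutions on bounded intervals. Fix $g_0\in\partial f(w_0)$ and let

$$\mathcal V=f(w)-f(w_0)-g_0^{\mathrm T}(w-w_0)+\tfrac12\|w-w_0\|^2.$$

For the subgradient $g$ used by the solution, (2) with $q'=w_0$ reads $(g+h+\dot w)^{\mathrm T}(\dot w+w-w_0)\le0$. Together with Lemma 2.1 and $(g-g_0)^{\mathrm T}(w-w_0)\ge0$, this gives

$$\dot{\mathcal V}\le-\|\dot w\|^2-(g_0+h)^{\mathrm T}(\dot w+w-w_0)\le M_0(1+\mathcal V)$$

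for some constant $M_0$. Gronwall's inequality completes the proof. ■

*Remark 4.2:* In the region $\tau<0$, the operator of (11) is contained in one of the form in Corollary 4.1 i). Thus trajectories from the states in Theorem 4.1 i) do start. They remain feasible and have bounded speed until $\tau=0$, and they cannot be continued beyond that time.

*Remark 4.3:* The adaptive penalty law of [1] solves the game of Theorem 4.1. With $\Omega=X\times Y$, consider

$$\dot w\in-\mathcal A_H(w)-c\,\partial d(w,\Omega),\qquad\dot c=d(w,\Omega),\qquad c(0)>0.$$

The right-hand side is upper semicontinuous with compact convex values, so local solutions exist [6]. For $c,c'\ge0$ and subgradients $\nu,\nu'$ of the distance at $w,w'$,

$$(c\nu-c'\nu')^{\mathrm T}(w-w')\ge(c-c')\big(d(w,\Omega)-d(w',\Omega)\big).$$

This is the estimate behind [1, Lemma 4.3]. It makes the distance between two solutions nonincreasing, so solutions are unique. The saddle point $w^*$, paired with any sufficiently large gain, is an equilibrium. Solutions are therefore bounded and global, and strong monotonicity gives $\int_0^\infty\|w-w^*\|^2dt<\infty$. Since $w$ is Lipschitz, $w(t)\to w^*$.

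Taking the convex hull of the right-hand side of (1) would also restore existence, but it can create false equilibria.

*Example 4.1:* Let $\Omega=[-1,1]^2$, $p_1=(2,1)$, and $p_2=(-1,-1)$. Let $\mathcal A=\partial f$, where

$$f(w)=\tfrac12\|w\|^2+\max\{-p_1^{\mathrm T}w,-p_2^{\mathrm T}w\}.$$

At the origin, the right-hand side of (1) contains $(1,1)$ and $(-1,-1)$. So the origin is an equilibrium of the convexified system. It is not a minimizer, because it is interior to $\Omega$ and the segment $-\partial f(0)=[p_1,p_2]$ does not contain $0$.

## V. Conclusion

Strong monotonicity and box constraints do not guarantee that projected subgradient dynamics have trajectories. For finite convex–concave payoffs, failure requires nonsmoothness in both players, and it can affect an arbitrarily large fraction of the initial states. The projected distributed optimization algorithm discussed in [1] always has global trajectories. Our counterexample uses infinitely many pieces and total dimension $34$. We have not determined the least possible dimension, nor whether nonexistence can occur for semialgebraic payoffs or on Euclidean balls.

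## Appendix
## Proof of Lemma 4.3

Along a solution, for a.e. $t$ choose $p\in-\partial_\xi\Theta_t$ such that $(q_z,q_u)=Q(p)$ satisfies

$$\dot z=q_z-\kappa z,\qquad\dot u=q_u-\kappa u.$$

On any interval where $\alpha=\gamma=0$, we have $p_z=0$. Lemma 4.1 ii) then gives $q_z=0$ and $q_u=p_u/2$. Hence, a.e. on such an interval,

$$\tfrac d{dt}\|u\|\le-\beta/2\ \text{ if }u\ne0,\qquad\tfrac d{dt}\|v\|\le-\beta\ \text{ if }v\ne0. \tag{14}$$

i) On $[-30,-15]$ we have $\alpha=\beta=0$, so $p_u=0$ and $\dot v=-v$. By Lemma 4.1 iii), the norms $\|u\|$ and $\|v\|$ do not increase, and $\frac d{dt}|z|\le-\gamma/5$ while $z\ne0$. Since $\int\gamma=6$, we get $z(-15)=0$. On $[-15,0]$ we have $q_z=0$, so $z$ stays at zero. Since $\int_{-15}^0\beta=6$, inequality (14) gives $u(0)=v(0)=0$.

ii) Suppose that a solution exists on $[0,\delta]$, and consider only indices $k$ with $t_k\le\delta$. Because $\|Q(p)\|\le1$ and the elements of $\partial_v\Theta_t$ have norm at most $1$,

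$$\|\xi(t)\|\le t,\qquad\|v(t)\|\le t. \tag{15}$$

For $t\ge0$, Lemma 4.2 i) gives

$$\alpha(t)/16\le p_z\le\alpha(t)/8. \tag{16}$$

By Lemma 4.1 ii) and iii), $q_z\ge0$. Thus $e^{\kappa t}z(t)$ is nonnegative and nondecreasing.

On $[t_{k+1},t_k/2]$ we have $\alpha=\gamma=0$, and the integral of $\beta$ is $mt_k^4/2=2t_{k+1}$. Hence $q_z=0$ a.e. there, and (14) and (15) yield

$$u(t_k/2)=v(t_k/2)=0. \tag{17}$$

We now prove two claims about the pulse interval $J_k=[t_k/2,t_k]$.

*1) We have $z(t_k)>0$.*

Otherwise $z\equiv0$ on $J_k$, so $q_z=0$ a.e. there. Lemma 4.1 ii) then gives

$$q_u=p_u/2,\qquad|p_z|\le\tfrac12\|p_u\|_1.$$

By Lemma 4.2 ii), $-p_u$ is a subgradient of $u\mapsto\alpha(\|u^0\|+\|u^1\|)$, so $u^{\mathrm T}p_u\le0$. Thus $\|u\|$ is nonincreasing, and (17) gives $u\equiv0$ on $J_k$. It follows that $p_u=2(\dot u+\kappa u)=0$ a.e., and so $p_z=0$ a.e. This contradicts (16), because $\alpha$ has positive integral over $J_k$.

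*2) If $z(t_k/2)>0$, then $q_z=0$ a.e. on $J_k$.*

By (15), $z(t_k/2)\in[z_j,2z_j)$ for some $j\ge7$. Let $e\equiv j\pmod2$, and define $U,V$ by (8). By (17), at time $t_k/2$ we have $U=-a_*$ and $V=-b_*$. So the solution starts $J_k$ in the open region

$$\mathcal O=\{z\in I_j,\ \|U\|<1,\ \tfrac14<\|V\|<1\}.$$

In $\mathcal O$, Lemma 4.2 iii) shows that the $u^e$-block of $p_u$ is $-\alpha V$. Whatever the other block is, (16) gives

$$\tfrac12\|p_u\|_1\ge\tfrac12\alpha\|V\|\ge\alpha/8\ge|p_z|.$$

Therefore, until the first exit from $\mathcal O$, we have $q_z=0$ and

$$\dot z=-\kappa z,\qquad\dot u^e=-\tfrac12\alpha V-\kappa u^e,\qquad\dot v^e=\alpha U-v^e.$$

Set $W=\sqrt2\,U+\mathrm iV\in\mathbb C^2$. Then

$$\dot W=\frac{\mathrm i\,\alpha(t)}{\sqrt2\,r_j}\,W-\big[\kappa\sqrt2\,(U+a_*)+\mathrm i(V+b_*)\big],\qquad W(t_k/2)=W_0:=-\tfrac12(1,\mathrm i).$$

In $\mathcal O$ the bracket has norm at most $\sqrt2+\frac12+\frac32<4$. The length of $J_k$ is at most $2^{-7}$. With $\theta(t)=\int_{t_k/2}^t\alpha(s)\,ds/(\sqrt2\,r_j)$, variation of constants gives

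$$\|W(t)-\exp(\mathrm i\theta(t))W_0\|\le\tfrac1{32}.$$

For every real $\theta$, the real and imaginary parts of $\exp(\mathrm i\theta)W_0$ both have norm $\frac12$. So up to the first exit time,

$$\sqrt2\,\|U\|\in\big[\tfrac{15}{32},\tfrac{17}{32}\big],\qquad\|V\|\in\big[\tfrac{15}{32},\tfrac{17}{32}\big],\qquad z\in\big[\exp(-2^{-7})z_j,\ z(t_k/2)\big]\subset I_j.$$

These conditions define a closed subset of $\mathcal O$. Hence no exit occurs during $J_k$, and the claim follows.

Claim 1), applied to $k+1$, gives $z(t_{k+1})>0$. Since $e^{\kappa t}z$ is nondecreasing, $z(t_k/2)>0$. Claim 2) therefore applies to every $k$ under consideration. As $q_z=0$ between pulses as well, we have $\dot z=-\kappa z$ a.e. on $(0,t_k]$. Since $z(0)=0$, it follows that $z(t_k)=0$, which contradicts claim 1). ■
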